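# Second-Order Limits of Channel Aware Scheduling and the Price of Being Myopic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gradient scheduler with constant step size $\mu$ maximizes the utility of the exponentially averaged throughputs one slot at a time, and it is known to be optimal in the limit $\mu\to0$. We determine how much better any scheduler can do on the same criterion, for smooth, strongly concave utilities. Suppose that the channel is geometrically mixing and that the support function of the steady-state rate region is twice differentiable at the optimal weights. We then find the exact coefficient of $\mu$ in the least steady-state loss, for every amount of look-ahead. To this order the gradient scheduler does no better than fixed weights, and with $d$ users it can lose about $\sqrt d/2$ times as much as the best causal scheduler. For general stationary channels in which the optimal throughput is infeasible in a positive fraction of slots, its loss is at most a constant times the square root of the least loss. Two-user examples show that this exponent cannot be improved.

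## 1 Introduction

An opportunistic scheduler must balance serving users when their channels are good against keeping their recent throughputs close to their fair shares. A common way to express this balance is to apply a concave utility $U$ to an exponentially weighted average $W_k$ of the rates. Agrawal and Subramanian [1] derived the gradient scheduler by maximizing $U(W_{k+1})$ myopically, and showed that its limiting differential equation converges to the utility maximizer. This leaves open what the myopic choice costs, since many schedulers share that limit.

Optimality in the limit was also established in [2, 3]. For i.i.d. channels the analysis in [4] bounds the steady-state loss by a multiple of the step size $\mu$. The converse in [5] concerns plain time averages and comes from having to learn the channel law, whereas our bounds apply to schedulers that know it. In [6] the average utility of exponentially weighted rates was adopted as the objective, with an algorithm that is optimal at the two extremes of the discount factor. Sliding windows were considered in [7]. The authors of [8] showed by simulation that channel prediction can improve on proportional fair scheduling. The second-order theory in [9] concerns achievable means and temporal variances over ON/OFF channels. We know of no earlier determination of the optimal coefficient of $\mu$ for the criterion of [1].

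Our contributions are the following. First, under mixing and smoothness assumptions, we prove a lower bound on the loss of every scheduler with a given look-ahead and show that it is attained. Next, we compute the loss of the gradient scheduler under the same assumptions. Its feedback reduces the cost of throughput fluctuations, but it gives back the entire saving in missed channel opportunities. We also give a causal rule that meets the lower bound without being told the channel statistics. Finally, we drop both assumptions and find the sharp exponent relating the gradient scheduler's loss to the least loss.

The limiting problem that appears is a linear-quadratic problem with preview, a classical topic [10]. The two-sided exponential kernel and the factor of two between causal and non-causal tracking also occur for Brownian motion in [11]. Our lower bound is a duality argument in the spirit of [12], and Lemma 6.1 is a form of the perturbed test function method [13]. The main work here is to prove that the quadratic problem governs all schedulers, although their decisions may be discontinuous and the channel is correlated.

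## 2 The Model

There are $d$ users. The channel state $\{\eta_k\}_{k\in\mathbb Z}$ is a stationary process in a Polish space, with marginal law $\gamma$. The rate region $\mathcal R(\eta)$ is a nonempty, compact, convex and coordinate convex subset of a box $\mathcal K=[0,R_{\max}]^d$, and depends measurably on $\eta$. Write $h(p,\eta)=\max_{v\in\mathcal R(\eta)}p\cdot v$. The steady-state region $\bar{\mathcal R}$ consists of the means of measurable selections of $\mathcal R(\eta)$. Its support function is $h(p)=\int h(p,\eta)\gamma(d\eta)$.

The utility is $U(w)=\sum_iU_i(w_i)$, where each $U_i$ is $C^2$ on $[0,R_{\max}]$ with $U_i'>0$ and $U_i''<0$. Thus a logarithm must be modified near zero. We extend $U_i$ to $\mathbb R$ by keeping $U_i''$ constant on each side of this interval. Let $w^*$ maximize $U$ on $\bar{\mathcal R}$, and put
$$p^*=\nabla U(w^*),\qquad H=-\nabla^2U(w^*).$$
Since $w^*$ maximizes $p^*\cdot w$ on $\bar{\mathcal R}$, it is the mean of a selection $v^*(\eta)$ that maximizes $p^*\cdot v$ on $\mathcal R(\eta)$. Set $\xi_k=v^*(\eta_k)-w^*$.

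A scheduler with *look-ahead* $N\in\{0,1,\dots,\infty\}$ chooses $V_k\in\mathcal R(\eta_k)$ as a measurable function of $(\eta_j)_{j\le k+N}$ and an independent random seed. It may depend on $\mu$ and on the law of the channel. It is *causal* if $N=0$. The throughput and the *loss* are
$$W_0=0,\qquad W_{k+1}=W_k+\mu(V_k-W_k),\qquad L=\limsup_{n\to\infty}\frac1n\sum_{k<n}E[U(w^*)-U(W_k)].\tag{1}$$
Let $L_N^*(\mu)$ be the infimum of $L$ over schedulers with look-ahead $N$.

We make the following assumptions in Sections 3–6.

**M.** The $\beta$-mixing coefficients $\beta(j)$ of $\{\eta_k\}$ decay geometrically.

**S.** For a symmetric matrix $C$, as $y\to0$,
$$h(p^*+y)=h(p^*)+w^*\cdot y+\tfrac12y\cdot Cy+o(|y|^2).$$

Assumption M covers i.i.d. states, irreducible aperiodic finite Markov chains and stable Gauss–Markov states. Assumption S holds if the mean rate obtained with fixed weights $p$ is differentiable at $p^*$. It forces $v^*(\eta)$ to be almost surely unique, so it excludes ties of positive probability at $p^*$. Convexity and homogeneity give $C\succeq0$ and $Cp^*=0$.

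Let $\Sigma=\sum_{j\in\mathbb Z}E[\xi_0\xi_j^T]$. Choose a matrix $Q$ with
$$Q^TQ=H,\qquad QCQ^T=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d),$$
and define
$$s_i=(Q\Sigma Q^T)_{ii},\qquad \nu_i=\sqrt{1+\lambda_i}.$$
Here $s_i$ measures the channel noise in the $i$-th direction, and $\lambda_i$ measures how strongly the mean rate responds to the weights in that direction.

## 3 Some Scheduling Algorithms and their Losses

We begin with the limit on all schedulers. For $T\in[0,\infty]$ let
$$\kappa(T)=\sum_{i=1}^d\frac{s_i}{4\nu_i}\left(1+\frac{\nu_i-1}{\nu_i+1}e^{-2\nu_iT}\right).$$

**Theorem 3.1** *Under M and S, as $\mu\to0$, uniformly in $N\in\{0,1,\dots,\infty\}$,*
$$L_N^*(\mu)=\mu\,\kappa(\mu N)+o(\mu).$$
*In particular, the causal and clairvoyant coefficients are*
$$\kappa(0)=\sum_i\frac{s_i}{2(1+\nu_i)},\qquad \kappa(\infty)=\sum_i\frac{s_i}{4\nu_i}.$$

Say that a scheduler *uses weights* $q_k$ if $V_k$ maximizes $q_k\cdot v$ on $\mathcal R(\eta_k)$. We consider the following causal schedulers.

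1. The *gradient* scheduler of [1] uses $\nabla U(W_k)$. The *exact myopic* scheduler maximizes $U(W_{k+1})$ without linearizing.
2. The *static* scheduler uses $p^*$.
3. For fixed $b>0$, the *retuned gradient* scheduler uses $\nabla U(Z_k)$, where $Z_0=0$ and $Z_{k+1}=Z_k+b\mu(V_k-Z_k)$. It is still judged by (1).
4. The *Riccati* scheduler uses $p^*-P(W_k-w^*)$, where
$$P=H^{1/2}\Big(I+(I+H^{1/2}CH^{1/2})^{1/2}\Big)^{-1}H^{1/2}.\tag{2}$$
This matrix solves $PCP+2P=H$.
5. The *empirical Riccati* scheduler computes $w^*,p^*,H$ from the region $\frac1k\sum_{0\le j<k}\mathcal R(\eta_j)$ in place of $\bar{\mathcal R}$. For $C$ it takes the second difference quotients, with step $\mu$, of that region's support function at the estimated $p^*$, projected onto the positive semidefinite cone. It then follows rule 4.

**Theorem 3.2** *Under M and S, each of these schedulers has loss $\mu J+o(\mu)$, where*

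*(a) $J=\frac14\sum_is_i=\frac14\operatorname{tr}(H\Sigma)$ for the gradient, exact myopic and static schedulers;*

*(b) $J=\frac14\sum_is_i\dfrac{1+b+\lambda_ib^2}{1+b+\lambda_ib}$ for the retuned gradient scheduler;*

*(c) $J=\kappa(0)$ for the Riccati and empirical Riccati schedulers.*

**Corollary 3.1** *Suppose also that $\sum_i\lambda_is_i>0$. Then every $b\in(0,1)$ gives a smaller coefficient than the gradient scheduler, and no fixed $b$ attains $\kappa(0)$. If all nonzero $\lambda_i$ equal $\lambda$, as they do for two users, then $b=1/(1+\sqrt{2+\lambda})$ gives a coefficient below $\frac{13}{12}\kappa(0)$.*

**Proof:** The fraction in (b) equals $1-\lambda b(1-b)/(1+\nu^2b)$. With $r=\sqrt{2+\lambda}$, it is least at $b=1/(1+r)$, where it equals
$$1-\frac{\lambda}{(1+r)^2}=\frac{3+2r}{(1+r)^2}.$$
The corresponding factor in $\kappa(0)$ is $2/(1+\nu)=1-\lambda/(1+\nu)^2$, which is smaller when $\lambda>0$. Since $\nu\le r-1/(2r)$, the ratio of the two is at most $1+(6r-9/r)/(12(1+r)^2)$. Finally, $6r-9/r\le7r-6<(1+r)^2$. ∎

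**Remark:** A look-ahead of $o(1/\mu)$ slots gains nothing at order $\mu$. Even knowledge of the entire future at most halves the optimal causal coefficient. In contrast, the gain from abandoning the myopic rule has no universal bound, as Section 8 shows.

## 4 Analysis of Slowly Varying Weights

### 4.1 A decomposition of the loss

For a bounded random sequence $f$, let $\langle f\rangle$ be the limit of $\frac1n\sum_{k<n}Ef_k$ along a free ultrafilter. We choose the ultrafilter to realize the upper limit in (1) for the scheduler under study. This average is linear, positive and shift invariant. Put $\|f\|=\langle|f|^2\rangle^{1/2}$. Sequences are extended by zero to negative times where necessary, and vanishing transients are ignored.

Asymptotic notation refers to an arbitrary sequence $\mu\to0$. The letters $c,c'$ denote positive constants independent of $\mu$.

Define
$$x_k=W_k-w^*,\qquad u_k=V_k-v^*(\eta_k),\qquad \ell_k=-p^*\cdot u_k\ge0,$$
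$$B(x)=U(w^*)+p^*\cdot x-U(w^*+x),\qquad \psi(y,\eta)=h(p^*+y,\eta)-(p^*+y)\cdot v^*(\eta).$$
Both $B$ and $\nabla B$ vanish at zero, and $c'I\preceq\nabla^2B\preceq cI$. The function $\psi(\cdot,\eta)$ is nonnegative, convex, zero at zero, and Lipschitz uniformly in $\eta$. Averaging the recursion in (1) gives $\langle x\rangle=\langle u\rangle$, and hence
$$L=\langle\ell\rangle+\langle B(x)\rangle.\tag{3}$$
The first term is the cost of missed opportunities and the second is the cost of fluctuations. For every $y$,
$$\ell_k\ge y\cdot u_k-\psi(y,\eta_k),\tag{4}$$
with equality when $V_k$ maximizes $(p^*+y)\cdot v$. Neither (3) nor (4) needs M or S.

Until the end of Section 6 we multiply rates by $Q$ and weights by $Q^{-T}$. Then $H=I$, $C=\Lambda$ and $\Sigma_{ii}=s_i$. By S and the Lipschitz bound, the mean $\bar\psi(y)=E\psi(y,\eta_0)$ satisfies
$$0\le\bar\psi(y)\le c|y|^2,\qquad \bar\psi(y)=\tfrac12y\cdot\Lambda y+o(|y|^2).\tag{5}$$

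### 4.2 Linear filters of the channel

Let $(\mathcal A_bf)_k=b\mu\sum_{j\ge1}(1-b\mu)^{j-1}f_{k-j}$, so that $x=\mathcal A_1(\xi+u)$. This operator is an average of shifts and does not increase $\|\cdot\|$. Its adjoint $\mathcal A_b^*$ has $f_{k+j}$ in place of $f_{k-j}$.

Put $m=\lceil\mu^{-3/5}\rceil$ and
$$\tilde f_k=\frac1m\sum_{j=0}^{m-1}f_{k+j},\qquad \operatorname{osc}_kf=\max_{0\le j<m}|f_{k+j}-f_k|.$$
Call $f$ *slow* if it is bounded uniformly in $\mu$, $\|f\|=O(\sqrt\mu)$ and $\|\operatorname{osc}f\|=o(\sqrt\mu)$. Call it *tame* if also $\langle|f|^4\rangle=o(\mu)$. Both classes are linear spaces preserved by $\mathcal A_b$.

If $|\omega(v)|\le c|v|^2$ and $\omega(v)=o(|v|^2)$ at zero, then $|\omega(v)|\le\epsilon|v|^2+c_\epsilon|v|^4$ for each $\epsilon>0$. Therefore
$$\langle\omega(f)\rangle=o(\mu)\quad\text{for tame }f.\tag{6}$$

A *kernel* is a vector $F=(F_1,\dots,F_d)$ of functions on $\mathbb R$ whose $L^1$ norms and total variations are bounded uniformly in $\mu$. Define
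$$[F]_{k,i}=\mu\sum_{j\in\mathbb Z}F_i(\mu j)\,\xi_{k-j,i},\qquad \chi_b(t)=be^{-bt}1_{\{t>0\}}.$$

**Lemma 4.1** *For a kernel $F$, the sequence $[F]$ is tame, and its $i$-th coordinate has mean square $\mu s_i\int F_i^2+O(\mu^2)$. With errors surely bounded by $c\mu$,*
$$\mathcal A_b\xi\approx[\chi_b],\qquad \mathcal A_b[F]\approx[\chi_b*F],\qquad \mathcal A_1^*[F]\approx\Big[\int_0^\infty e^{-t}F(\cdot+t)\,dt\Big].$$

**Proof:** Bounded variation gives $\sum_l|F(\mu(l+j))-F(\mu l)|\le c|j|$. Hence
$$\mu^2\sum_lF_i(\mu l)F_i(\mu(l+j))=\mu\int F_i^2+O(\mu^2(1+|j|)).$$
Summing against the geometrically decaying covariances gives the mean square.

By M, the covariances and fourth cumulants of $\xi$ are absolutely summable. Thus $E(\sum_ja_j\xi_{j,i})^4\le c(\sum_ja_j^2)^2$. This gives $E|[F]_k|^4=O(\mu^2)$ and $E|[F]_{k+j}-[F]_k|^4\le c\mu^4j^2$. Bounding a maximum of fourth powers by their sum,
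$$\|\operatorname{osc}[F]\|^2\le c\mu^2m^{3/2}=o(\mu).$$

The sequences $b\mu(1-b\mu)^{j-1}$, $\mu\chi_b(\mu j)$ and $\int_{\mu(j-1)}^{\mu j}\chi_b$, for $j\ge1$, differ by $O(\mu)$ in $\ell^1$. Translating $F$ by at most $\mu$ changes $[F]$ by $O(\mu)$. These two facts give the approximations. ∎

### 4.3 Averaging over blocks

The next lemma places no causality restriction on the scheduler or on $y$.

**Lemma 4.2** *(a) If $y$ is slow, then $\langle\psi(y,\eta)\rangle=\langle\bar\psi(y)\rangle+o(\mu)$.*

*(b) If $\langle\ell\rangle=O(\mu)$, then $\langle|u|\rangle=O(\sqrt\mu)$ and $\mathcal A_bu$ is slow.*

**Proof:** We first show that, outside an event of probability $O(\mu^2)$,
$$\Big|\frac1m\sum_{j=0}^{m-1}\psi(y,\eta_{k+j})-\bar\psi(y)\Big|\le o(1)\,(|y|^2+\mu)\quad\text{for all }y\in\mathbb R^d,\tag{7}$$
where the $o(1)$ is deterministic and independent of $y$ and $k$.

Split the block into residue classes modulo $\tau=\lceil\log^2\mu\rceil$. The joint law of each class is within total variation $m\beta(\tau)$ of an i.i.d. sample. For fixed $y$ the summands are at most $c|y|$, and by (5) their variance is at most $c|y|^3$. Put $\theta=\tau^2/m=o(\sqrt\mu)$. Bernstein's inequality bounds the left side of (7) by
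$$c\big(|y|^{3/2}\theta^{1/2}+|y|\theta\big)\le o(1)(|y|^2+\mu),$$
except with probability $\tau(2e^{-\tau}+m\beta(\tau))$. This probability is smaller than every power of $\mu$. We may therefore take a union bound over a $\mu^2$-net of the ball $|y|\le1/\mu$ and extend to the ball by the Lipschitz property. Outside the ball both terms on the left of (7) are at most $c\mu|y|^2$. This proves (7). The exceptional event contributes only $O(\mu^2)$ to the averages below.

For $r>0$ let
$$\phi(r,\eta)=r^{-1}\sum_{i,\pm}\psi(\pm2\sqrt d\,re^i,\eta),$$
where the $e^i$ are the unit vectors. By convexity, $0\le\psi\le r\phi$ on the ball of radius $2r$. Hence $\psi$ is $\phi$-Lipschitz on the ball of radius $r$. When (7) holds, the block average of $\phi(r,\cdot)$ is at most $cr$, simultaneously for all $r\ge\sqrt\mu$.

For (a), take $r=|y_k|+\operatorname{osc}_ky+\sqrt\mu$. When (7) holds, the block average of $\psi(y_{k+j},\eta_{k+j})$ differs from $\bar\psi(y_k)$ by at most
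$$cr\operatorname{osc}_ky+o(1)(|y_k|^2+\mu).$$
Shift invariance and the Cauchy–Schwarz inequality give (a).

For (b), take $y$ in (4) to have length $r$ and the direction of $u_k$. This gives $|u_k|\le\ell_k/r+\phi(r,\eta_k)$. Average over a block with $r=(\tilde\ell_k+\mu)^{1/2}$. When (7) holds we get $\widetilde{|u|}_k\le cr$. Thus $\|\widetilde{|u|}\|=O(\sqrt\mu)$, which implies the first claim.

For $f=\mathcal A_bu$ we have $\|\tilde f\|\le\|\tilde u\|=O(\sqrt\mu)$. The recursion $f_{k+1}-f_k=b\mu(u_k-f_k)$ gives
$$\|\operatorname{osc}f\|\le cm\mu(\sqrt\mu+\|f\|).$$
Since $\|f\|\le\|\tilde f\|+\|\operatorname{osc}f\|$ and $m\mu\to0$, the sequence $f$ is slow. ∎

### 4.4 The response to a change of weights

For a kernel $Y$ define
$$X_i=\chi_1+\lambda_i\,\chi_1*Y_i,\qquad J(Y)=\frac12\sum_is_i\int(X_i^2+\lambda_iY_i^2).\tag{8}$$

**Proposition 4.1** *Suppose that a scheduler uses weights $p^*+y_k$ with $y$ tame. Then $\|\mathcal A_b(u-\Lambda y)\|=o(\sqrt\mu)$ for each fixed $b>0$. If also $\|y-[Y]\|=o(\sqrt\mu)$ for a kernel $Y$, then $L=\mu J(Y)+o(\mu)$.*

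**Proof:** Put $\delta=u-\Lambda y$. By (4), $u_k$ is a subgradient of $\psi(\cdot,\eta_k)$ at $y_k$. For slow $f$ and fixed real $t$, Lemma 4.2(a) therefore gives
$$t\langle f\cdot u\rangle\le\langle\bar\psi(y+tf)-\bar\psi(y)\rangle+o(\mu).$$
Let $\omega(r)=\sup_{|v|\le r}|\bar\psi(v)-\frac12v\cdot\Lambda v|$. Then $\omega(|y+tf|)\le\omega(2|y|)+ct^2|f|^2$. By (5) and (6),
$$t\langle f\cdot\delta\rangle\le ct^2\|f\|^2+o(\mu).$$
Divide by $|t|\mu$, let $\mu\to0$, and then let $t\to0$ from each side. We obtain
$$\langle f\cdot\delta\rangle=o(\mu)\quad\text{for every slow }f.\tag{9}$$
Taking $f=y$ and using equality in (4),
$$\langle\ell\rangle=\tfrac12\langle y\cdot\Lambda y\rangle+o(\mu).\tag{10}$$

Lemma 4.2(b) now shows that $f=\mathcal A_b\delta$ is slow and that $\|u\|^2\le c\langle|u|\rangle\to0$. Square the recursion for $f$ and average. By (9),
$$\|f\|^2=\langle f\cdot\delta\rangle+\tfrac{b\mu}2\|\delta-f\|^2=o(\mu).$$
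This is the first claim.

If $\|y-[Y]\|=o(\sqrt\mu)$, it follows from this claim and Lemma 4.1 that $\|x-[X]\|=o(\sqrt\mu)$. Since $|B(x)-B(x')|\le c(|x|+|x'|)|x-x'|$, relation (6) gives
$$\langle B(x)\rangle=\tfrac12\|[X]\|^2+o(\mu).$$
Combine this with (3), (10) and Lemma 4.1. ∎

## 5 Solution of the Look-Ahead Problem

We now prove Theorem 3.1. Let $N$ depend arbitrarily on $\mu$, which will give the uniformity, and put $T=\mu N$.

### 5.1 Achievability

In each coordinate, dropping the index $i$, define
$$Y(t)=-\frac1{2\nu}\Big(e^{-\nu|t|}+\frac{\nu-1}{\nu+1}e^{-\nu(t+2T)}\Big)1_{\{t\ge-T\}}.$$
The second term is absent when $T=\infty$. The $L^1$ norm and variation of $Y$ are bounded uniformly in $T$.

Set $X=Y'-Y$ for $t>-T$, using left derivatives, and $X=0$ for $t\le-T$. Direct calculation shows that $X$ is continuous except for a unit upward jump at zero. For $t>-T$ with $t\ne0$ we have $Y''=\nu^2Y$, so
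$$X'=-X+\lambda Y,\qquad Y'=X+Y.\tag{11}$$
The first equation identifies $X$ with the kernel in (8). Together the equations give $(XY)'=X^2+\lambda Y^2$. Accounting for the jump,
$$\int(X^2+\lambda Y^2)=-Y(0).$$
Hence $J(Y)=\kappa(T)$. The scheduler with weights $p^*+[Y]_k$ has look-ahead $N$, and by Proposition 4.1 its loss is $\mu\kappa(T)+o(\mu)$.

### 5.2 The lower bound

Consider any scheduler with look-ahead $N$. By Section 5.1 we may suppose that $L=O(\mu)$. Then (3) and Lemma 4.2(b) give $\langle|u|\rangle\to0$. Put
$$y=[Y],\qquad x^0=\mathcal A_1(\xi+\Lambda y)=[X]+O(\mu),\qquad \delta=u-\Lambda y.$$
The sequences $y$ and $x^0$ are tame and do not depend on the scheduler. Moreover $x=x^0+\mathcal A_1\delta$ and $\langle|\delta|\rangle\to0$.

By (4), Lemma 4.2(a) and (6),
$$\langle\ell\rangle\ge\tfrac12\langle y\cdot\Lambda y\rangle+\langle y\cdot\delta\rangle+o(\mu).$$
The convex conjugate of $B$ satisfies $0\le B^*(v)\le c|v|^2$ and $B^*(v)=\frac12|v|^2+o(|v|^2)$. Thus the inequality $B(x)\ge x^0\cdot x-B^*(x^0)$ gives
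$$\langle B(x)\rangle\ge\tfrac12\|x^0\|^2+\langle\mathcal A_1^*x^0\cdot\delta\rangle+o(\mu).$$
Adding these bounds and using Lemma 4.1,
$$L\ge\mu\kappa(T)+\langle[F]\cdot\delta\rangle+o(\mu),\qquad F(t)=Y(t)+\int_0^\infty e^{-r}X(t+r)\,dr.\tag{12}$$
The $O(\mu)$ errors of that lemma are harmless because $\langle|\delta|\rangle\to0$.

The second equation in (11) shows that the bounded kernel $F$ vanishes on $[-T,\infty)$. If $N=\infty$ we are done. Otherwise $[F]_k$ involves only $\xi_{k+N+j}$ for $j\ge1$, while $\delta_k$ depends only on the seed and the channel up to time $k+N$. The covariance inequality for mixing sequences gives
$$|\langle[F]\cdot\delta\rangle|\le c\mu\sum_{j\ge1}\min\{\beta(j),\langle|\delta|\rangle\}=o(\mu),$$
by dominated convergence. With (12), this proves Theorem 3.1. ∎

## 6 Analysis of the Feedback Algorithms

To prove Theorem 3.2 we must show that the feedback weights are tame. Write $z_k=Z_k-w^*$, where $Z=W$ when $b=1$.

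**Lemma 6.1** *Assume only M. For a causal scheduler and a $C^2$ function $\Phi$,*
$$|\langle\nabla\Phi(z)\cdot(z-u)\rangle|\le c\mu\sup_{\mathcal K-w^*}|\nabla^2\Phi|.$$
*If $\langle|z|+|u|\rangle\to0$, then*
$$\langle\nabla\Phi(z)\cdot(z-u)\rangle=\tfrac{b\mu}2\operatorname{tr}(\nabla^2\Phi(0)\Sigma)+o(\mu).$$
*The latter remains true with $\Phi_\mu$ on the left if $\Phi_\mu\to\Phi$ in $C^2(\mathcal K-w^*)$.*

**Proof:** We have $V-Z=\xi+u-z$. Expand $\Phi(z_{k+1})-\Phi(z_k)$, whose average is zero. With $z_k'$ between $z_k$ and $z_{k+1}$, this gives
$$\langle\nabla\Phi(z)\cdot(z-u)\rangle=\langle\nabla\Phi(z)\cdot\xi\rangle+\tfrac{b\mu}2\langle(V-Z)\cdot\nabla^2\Phi(z')(V-Z)\rangle.$$
By telescoping and mixing,
$$\langle\nabla\Phi(z)\cdot\xi\rangle=\sum_{j\ge1}\big\langle(\nabla\Phi(z_{k-j+1})-\nabla\Phi(z_{k-j}))\cdot\xi_k\big\rangle.$$
The difference in the $j$-th term is known at time $k-j$. That term is therefore at most $c\mu\beta(j)\sup|\nabla^2\Phi|$ in absolute value, which proves the first claim.

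If $\langle|z|+|u|\rangle\to0$, the $j$-th term divided by $b\mu$ tends to $E[\xi_0\cdot\nabla^2\Phi(0)\xi_j]$. The Taylor term divided by $b\mu$ tends to $\frac12E[\xi_0\cdot\nabla^2\Phi(0)\xi_0]$. Dominated convergence gives the second claim. For the last, apply the first claim to $\Phi_\mu-\Phi$. ∎

**Proof of Theorem 3.2:** For the static scheduler, apply Proposition 4.1 with $Y=0$. Each of the others uses weights $p^*+y_k$ with
$$y_k=-\nabla\Phi(z_k)+\varepsilon_k,\qquad \|\varepsilon\|=O(\mu),$$
where $\varepsilon$ is uniformly bounded. We check this in each case.

- For the gradient and retuned schedulers, $\Phi=B$ and $\varepsilon=0$.
- By the first-order optimality condition, the exact myopic scheduler uses $\nabla U(W_{k+1})$. Thus $\Phi=B$ and $|\varepsilon|\le c\mu$.
- For the Riccati scheduler, $\Phi(z)=\frac12z\cdot Pz$ and $\varepsilon=0$.
- For the empirical scheduler, the ergodic theorem and the Lipschitz property make the empirical support function converge to $h$ locally uniformly, almost surely. So the estimates of $w^*,p^*,H$ are consistent. The estimate of $P$, which is bounded by (2), converges to a deterministic matrix $P_\mu$, and S gives $P_\mu\to P$. We take $\Phi(z)=\frac12z\cdot P_\mu z$, and then $\|\varepsilon\|=0$.

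In all cases $\Phi$ is uniformly strongly convex, with minimum zero at zero. Equality in (4) gives $y\cdot u\ge\ell$, so
$$\nabla\Phi(z)\cdot(z-u)\ge c'|z|^2+\ell-c|\varepsilon|.\tag{13}$$
Lemma 6.1 yields $\|z\|^2+\langle\ell\rangle=O(\mu)$. By Lemmas 4.1 and 4.2, $\langle|u|\rangle\to0$ and $z=\mathcal A_b(\xi+u)$ is slow.

Next apply Lemma 6.1 to $\Phi^2$, whose Hessian vanishes at zero. Multiplying (13) by $2\Phi(z)$ shows that $\langle|z|^4\rangle=o(\mu)$, so $z$ is tame. The sequence $\varepsilon$ is also tame, because it is bounded and $\|\operatorname{osc}\varepsilon\|\le2\sqrt m\,\|\varepsilon\|=o(\sqrt\mu)$. Hence $y$ is tame, and (6) gives
$$\|y+Gz\|=o(\sqrt\mu),\qquad G=\operatorname{diag}(g_i).$$
Here $g_i=1$ when $\Phi=B$, and $g_i=1/(1+\nu_i)$ for the two Riccati schedulers.

By Proposition 4.1, in each coordinate and in the norm $\|\cdot\|$,
$$(I+\lambda g\mathcal A_b)z=\mathcal A_b\xi+o(\sqrt\mu).$$
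Put $b'=b(1+\lambda g)$. The operator on the left has inverse $I-(1-b/b')\mathcal A_{b'}$. This inverse has norm at most two and takes $\mathcal A_b\xi$ to $(b/b')\mathcal A_{b'}\xi$. Therefore $\|y-[Y]\|=o(\sqrt\mu)$ with
$$Y(t)=-gb\,e^{-b't}1_{\{t>0\}}.$$
The corresponding $X$ has Laplace transform $(\sigma+b)/((\sigma+1)(\sigma+b'))$. Integration gives
$$2\int X^2=\frac{b'+b^2}{b'(1+b')},\qquad 2\lambda\int Y^2=\frac{\lambda g^2b^2}{b'}.\tag{14}$$
For $g=1$ these sum to $(1+b+\lambda b^2)/(1+b+\lambda b)$, which is one when $b=1$. For $b=1$ and $g=1/(1+\nu)$ they sum to $2/(1+\nu)$. Proposition 4.1 completes the proof. ∎

**Remark:** For the gradient scheduler the two terms in (14) are $1/(1+\lambda)$ and $\lambda/(1+\lambda)$. For the static scheduler they are $1$ and $0$. The optimal feedback gain $1/(1+\nu)$ is at most one half, so the myopic rule reacts at least twice as strongly as it should in every direction with $\lambda_is_i>0$.

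## 7 Analysis of the Non-Smooth Case

Without S the gradient scheduler can have the wrong order of loss. Write $L_{\rm gr}(\mu)$ for its loss. We return to the original coordinates.

**Theorem 7.1** *(a) For every stationary channel with $\gamma\{\eta:w^*\notin\mathcal R(\eta)\}>0$, there is a constant $c$, depending on the channel and on $U$, such that*
$$L_{\rm gr}(\mu)\le c\sqrt{L_\infty^*(\mu)}\qquad(0<\mu<1).$$

*(b) For every $a\in(0,1)$ there is a two-user i.i.d. channel with simplex rate regions such that, for $U_1=U_2$ and $\mu\to0$,*
$$L_{\rm gr}(\mu)=\Theta(\mu),\qquad L_0^*(\mu)=\Theta\big(\mu^{\frac{2+2a}{1+3a}}\big),\qquad L_\infty^*(\mu)=\Theta\big(\mu^{\frac{2+2a}{1+3a}}\big).$$
*It satisfies the continuity and strict convexity assumptions of [1]. Consequently the exponent $1/2$ in (a) cannot be increased, even against causal schedulers.*

**Proof of (a):** Let primes denote any other scheduler, and put $q_k=\nabla U(W_k)$. Use the ultrafilter chosen for the gradient scheduler. The averaged loss of the other scheduler is then at most $L'$, so (3) gives $\|x'\|\le c\sqrt{L'}$. Concavity and $q\cdot V\ge q\cdot V'$ imply
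$$U(W')-U(W)\le q\cdot(V-W)-q\cdot(V'-W').$$
Expanding $U(W_{k+1})-U(W_k)$ shows that $\langle q\cdot(V-W)\rangle=O(\mu)$. Summation by parts gives
$$|\langle q\cdot(V'-W')\rangle|=\mu^{-1}|\langle(q_{k+1}-q_k)\cdot x'_{k+1}\rangle|\le c\|x'\|.$$
Thus $L_{\rm gr}\le L'+c\sqrt{L'}+c\mu$. Finally,
$$\mu\operatorname{dist}(w^*,\mathcal R(\eta_k))\le|x'_{k+1}-(1-\mu)x'_k|.$$
Averaging gives $\mu\le c\sqrt{L'}$. Since $L'$ is bounded, (a) follows.

**Proof of (b):** In each slot a fair coin selects one user to have maximum rate $1$. The other has maximum rate $1-\zeta$, where $\zeta$ is independent of the coin and $\Pr(\zeta\le t)=t^a$ on $[0,1]$. For each nonzero, nonnegative weight vector, ties have probability zero. This gives the two assumptions of [1].

Here $w^*=(\frac12,\frac12)$, $p^*=(p,p)$ and $\xi_k=\pm(\frac12,-\frac12)$. Also $\ell_k=p(1-V_{k,1}-V_{k,2})$. If the better user receives a fraction $\alpha$ of the slot, then $\ell\ge p\zeta(1-\alpha)$ and $|u|\le2(1-\alpha)$. So every scheduler satisfies $\langle|u|\rangle\le c(L/t+t^a)$ for all $t>0$, and hence
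$$\langle|u|\rangle\le cL^{a/(1+a)}.\tag{15}$$

*The gradient scheduler.* Given its weights $q$, let $t=1-\min_iq_i/\max_iq_i$. It departs from $v^*$ when the user with the larger weight has the smaller rate and $\zeta<t$. In that event $\ell=p\zeta$ and $\psi(q-p^*,\eta)=(t-\zeta)\max_iq_i$. Otherwise both vanish almost surely. Since
$$E[\zeta;\zeta<t]=a\,E[t-\zeta;\zeta<t],$$
we have $\langle\psi\rangle\le c\langle\ell\rangle$. By (3) and (4), the quantity
$$\langle\nabla B(x)\cdot(x-u)\rangle=\langle x\cdot\nabla B(x)+\ell+\psi\rangle$$
is within constant factors of $L_{\rm gr}$. Lemma 6.1 first gives $L_{\rm gr}=O(\mu)$. By (15) its second claim then applies, and $\operatorname{tr}(H\Sigma)>0$ gives $L_{\rm gr}=\Theta(\mu)$.

*A better causal scheduler.* Let $\rho=\mu^{2a/(1+3a)}$ and $t=\rho^{1/a}$, with $\mu$ small enough that $t\le\frac12$. Then
$$\mu^2/\rho^2=\rho^{1+1/a}=\mu^{(2+2a)/(1+3a)}.\tag{16}$$
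If $\zeta_k<t$, serve the user with the smaller throughput. Otherwise serve the user with rate $1$. Then $\langle\ell\rangle\le pt\rho$. The sequence $1-W_{k,1}-W_{k,2}$ lies in $[0,1]$ and has average $\langle\ell\rangle/p$, so its mean square is at most $t\rho$.

The difference $\Delta_k=W_{k,1}-W_{k,2}$ has increments bounded by $2\mu$. When it is nonzero, its conditional drift toward zero is at least $\mu\rho/2$. Expanding $|\Delta_{k+1}|^3$ and averaging gives
$$\rho\|\Delta\|^2\le c\mu(\|\Delta\|+\mu).$$
Hence $\|\Delta\|\le c\mu/\rho$. By (3), the loss is at most a constant times (16).

*The lower bound.* For any scheduler, causal or not,
$$\mu\sum_{j=0}^{n-1}\xi_{k+j}=x_{k+n}-x_k+\mu\sum_{j=0}^{n-1}(x_{k+j}-u_{k+j}).$$
The left side has mean length at least $c'\mu\sqrt n$. Take $n=\lceil\rho^{-2}\rceil$, so that $n\mu\le2$. By (3) and (15),
$$c'\mu/\rho\le c\sqrt L+c\mu\rho^{-2}L^{a/(1+a)}.$$
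One of the terms on the right is at least half the left side. In either case $L$ is at least a constant times (16). ∎

## 8 Examples and Comparison of the Algorithms

We evaluate Theorems 3.1 and 3.2 in two i.i.d. scenarios with simplex rate regions. The users have a common utility that agrees with $\log$ near the optimal throughput.

The first scenario is from [1]. The maximum rates are $1-\eta$ and $\eta$, with $\eta$ uniform on $[0,1]$. Then
$$h(p)=\frac{p_1+p_2}2-\frac{p_1p_2}{2(p_1+p_2)},\qquad w^*=\big(\tfrac38,\tfrac38\big).$$
The pairs $(\lambda_i,s_i)$ are $(0,\frac2{27})$ and $(\frac23,\frac{56}{27})$. The coefficient is $0.537$ for the gradient and static schedulers, $0.471$ for the best causal scheduler and $0.420$ for the best clairvoyant scheduler.

In the second scenario $d\ge2$ users have independent maximum rates, uniform on $[0,1]$. Then
$$\partial_ih(p)=\int_0^1r\prod_{j\ne i}\min\{1,p_ir/p_j\}\,dr,\qquad w_i^*=\frac1{d+1}.$$
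Differentiating under the integral at $p^*=(d+1)\mathbf 1$ verifies S. With $H=(d+1)^2I$ we find
$$HC=dI-\mathbf 1\mathbf 1^T,\qquad H\Sigma=\frac{(d+1)^2}{d+2}I-\mathbf 1\mathbf 1^T.$$
There is one direction with $\lambda=0$ and $s=1/(d+2)$. The other $d-1$ have $\lambda=d$ and $s=(d+1)^2/(d+2)$. Therefore
$$\lim_{\mu\to0}\frac{L_{\rm gr}(\mu)}{L_0^*(\mu)}=\frac{1+(d-1)(d+1)^2}{1+2(d-1)(d+1)^2/(1+\sqrt{d+1})}.$$
This ratio is about $2$ for eight users and $3$ for twenty-four, and it is asymptotic to $\sqrt d/2$. By Corollary 3.1, running the gradient scheduler with a window $1+\sqrt{d+2}$ times longer brings the ratio below $13/12$.

## 9 Conclusions

For geometrically mixing channels that satisfy S, we found the least steady-state loss to order $\mu$ for every look-ahead. The myopic rule misses the causal limit whenever the channel fluctuates in a direction that the weights can influence. Weaker feedback attains that limit, and its parameters can be estimated from the channel. Without S the gap can approach $\mu$ against $\mu^2$, and the square-root exponent in Theorem 7.1 is sharp. These results concern the steady state. We have not bounded the learning time of the empirical scheduler, and the exact coefficient remains to be found for channels with ties of positive probability at the optimal weights.
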